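# On the Sample Complexity of Inferring the $\mathcal L_2$-gain and Passivity of Low-Order Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** For an arbitrary Lipschitz operator, estimating the $\mathcal L_2$-gain from input-output samples is known to cost about as much as approximating the operator. We ask how much is saved if the operator comes from a differential equation with few states. We consider single-input single-output, time-invariant Lipschitz systems without feedthrough, started at an equilibrium and sampled without noise on a fixed time interval. The state is not observed, inputs are bounded in amplitude, and gain and passivity are measured on inputs whose energy is bounded away from zero. We determine the logarithm of the sample complexity, at tolerance $\varepsilon$, up to constant factors. For every order $d\ge2$ it is $\Theta(\varepsilon^{-1}\log(1/\varepsilon))$ for the gain, for the shortage of input passivity, and for approximation, with constants independent of $d$. For first-order systems it is $\Theta(\varepsilon^{-2/3}\log(1/\varepsilon))$ for the gain and for approximation, but $\Theta(\varepsilon^{-1/2}\log(1/\varepsilon))$ for passivity. For first-order systems whose gain is at least a tenth of the Lipschitz bound, gain estimation is superpolynomially cheaper than approximation.

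## I. Introduction

A bound on the $\mathcal L_2$-gain of a plant, or on its shortage of passivity, is often all that is needed to design a stabilizing controller [1]. This has motivated methods that infer such bounds directly from experiments. For linear time-invariant systems, one noiseless trajectory can suffice [2], while under noise, gain estimation is nearly as hard as identification [3]. For nonlinear systems, one can sample a net of inputs and use a Lipschitz bound [4], or approximate the vector field from state measurements [5].

Sharf [6] determined the cost of the input-output approach for general $L$-Lipschitz operators. He showed that estimating the gain and approximating the operator need the same number of samples, up to a constant factor in the tolerance $\varepsilon$. This number is of order $(L/\varepsilon)^m$ for an $m$-dimensional set of inputs, and it is infinite for small $\varepsilon$ if only the amplitude and the energy are constrained. Related results include exponential data requirements in operator learning [7] and entropy estimates for fading-memory systems [8]. None of these lower bounds restricts the number of states. In contrast, a few exact experiments identify an analytic system with finitely many parameters [9], [10]. Lipschitz differential equations have been studied when their solutions are observed [11], and noisy linear systems can require data exponential in their order [12].

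Among the questions raised in [6] are what happens for more specific systems, and what happens for passivity. In this paper, we answer both for Lipschitz state-space systems of order $d$ with unobserved state, in the noiseless finite-horizon setting of Section II. The number of samples is $\exp\big(\Theta((L/\varepsilon)^{\alpha}\log(L/\varepsilon))\big)$, with $\alpha$ as in Table I. We know of no earlier matching bounds for these classes.

**Table I. The exponent $\alpha$.**

| Order | Shortage of input passivity | $\mathcal L_2$-gain | Approximation |
|---|---|---|---|
| $d=1$ | $1/2$ | $2/3$ | $2/3$ |
| any $d\ge2$, or unknown | $1$ | $1$ | $1$ |

Thus one hidden state already rules out polynomial sample complexity, and two are as hard as any number, up to a constant in the exponent. The equivalence of [6] holds in both rows. It fails for the passivity of first-order systems, and also for their gain if that gain is known to be at least $L/10$. The lower bounds use a continuous-time version of Moore's combination lock [13]. The upper bounds use a chattering estimate that does not depend on the order, and an adaptive algorithm for first-order systems.

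*Notation.* Let $I=[0,1]$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $\mathcal L_2(I)$, $\|\cdot\|_1$ for the $\mathcal L_1$ norm, $|\cdot|$ for the Euclidean norm, and $a_+=\max\{a,0\}$. Unless stated otherwise, $c,C$ are positive constants that depend at most on the number $\mu$ below and may change from line to line.

## II. Background and Problem Formulation

Let $\mathcal B$ be the set of measurable inputs $u:I\to[-1,1]$. Following [4], [6], we measure system properties away from the zero input. Fix $\mu\in(0,1/2]$ and put $\mathcal U=\{u\in\mathcal B:\|u\|\ge\mu\}$. The gain and the shortage of input passivity of $H:\mathcal B\to\mathcal L_2(I)$ are
$$\|H\|=\sup_{u\in\mathcal U}\frac{\|H(u)\|}{\|u\|},\qquad \nu(H)=\sup_{u\in\mathcal U}\frac{-\langle u,H(u)\rangle}{\|u\|^2}.$$

**Definition 1.** A vector field $f:\mathbb R^d\times[-1,1]\to\mathbb R^d$ is *admissible* if $f(0,0)=0$ and
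$$|f(x,a)-f(x',a')|\le|x-x'|+|a-a'|.$$
Given $L>0$, let $\Sigma_d$ be the set of operators $u\mapsto y$ of the form
$$\dot x=f(x,u),\qquad x(0)=0,\qquad y=h(x),$$
where $f$ is admissible, $h:\mathbb R^d\to\mathbb R$ is $L$-Lipschitz, and $h(0)=0$. These classes increase with $d$. Put $\Sigma_\infty=\bigcup_d\Sigma_d$ and $\Sigma_1^+=\{H\in\Sigma_1:\|H\|\ge L/10\}$.

**Definition 2.** An $N$-sample algorithm chooses $u_1,\dots,u_N\in\mathcal B$ and observes the signals $H(u_i)$. Each choice may depend on the earlier observations. For a class $\Sigma$, consider the following outputs, required for every $H\in\Sigma$:

i) a number in $[\|H\|,\|H\|+\varepsilon]$;

ii) a number in $[\nu(H),\nu(H)+\varepsilon]$;

iii) an $L$-Lipschitz operator $H_1$ with $\|H-H_1\|\le\varepsilon$.

The least sufficient $N$ is denoted by $\mathcal N_{\mathcal L_2}(\Sigma,\varepsilon)$, $\mathcal N_{\rm pas}(\Sigma,\varepsilon)$ and $\mathcal N_{\rm op}(\Sigma,\varepsilon)$, respectively.

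**Remark 1.** This is the sampling model of [6], except that experiments may also use inputs of norm less than $\mu$. Our upper bounds use this freedom, and our lower bounds hold with or without it. The complexities depend on $L$ and $\varepsilon$ only through $\Lambda=L/\varepsilon$, so we take $L=1$ in all constructions and proofs.

**Remark 2.** Replacing $H$ by $H_1$ changes $\|H\|$ and $\nu(H)$ by at most $\|H-H_1\|$. An estimate with error $\varepsilon/2$ becomes a valid overestimate after adding $\varepsilon/2$. Hence, as in [6], both $\mathcal N_{\mathcal L_2}(\Sigma,\varepsilon)$ and $\mathcal N_{\rm pas}(\Sigma,\varepsilon)$ are at most $\mathcal N_{\rm op}(\Sigma,\varepsilon/2)$.

**Proposition 1.** *For admissible vector fields, on time intervals of length at most $1$:*

*i) A solution starting at $0$ satisfies $|x|\le2$ and $|\dot x|\le3$.*

*ii) Solutions $x,x'$ of one system, with inputs $u,u'$, satisfy $|x(t)-x'(t)|\le e\,(|x(0)-x'(0)|+\|u-u'\|_1)$.*

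*iii) Every $H\in\Sigma_\infty$ is $L$-Lipschitz in $\mathcal L_2$, so it belongs to the class studied in [6].*

*iv) If two systems with states $x_1,x_2$ receive the same input, then $(x_1,x_2)/\sqrt2$ obeys an admissible vector field. If $H_i\in\Sigma_{d_i}$, then $(H_1-H_2)/2\in\Sigma_{d_1+d_2}$.*

*Proof.* Parts i) and ii) follow from Grönwall's inequality. For iii), we have $|x-x'|\le w$, where $\dot w=w+|u-u'|$ and $w(0)=0$. Since $w(1)^2\le\|\dot w\|^2$,
$$\|u-u'\|^2=\|\dot w\|^2-w(1)^2+\|w\|^2\ge\|w\|^2.$$
Part iv) follows from $|(p_1+q,p_2+q)|\le|(p_1,p_2)|+\sqrt2\,q$ and $(p_1+p_2)/2\le|(p_1,p_2)|/\sqrt2$, with $p_i=|x_i-x_i'|$ and $q=|a-a'|$. ∎

## III. Locks and Test Inputs

We develop two tools. The first is a system which runs slightly faster when its input follows a secret sequence of values.

**Definition 3.** Let $K\ge3000$ be an integer, $r=1/(16K)$ and $\beta=r/32$. Divide $[1/8,1/4]$ into $K$ state cells of length $2r$, with midpoints $\xi_1,\dots,\xi_K$. Divide $[1/2,1]$ into $4K$ input cells of length $2r$. A *key* is a sequence $(a_1,\dots,a_K)$ of midpoints of input cells. Put
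$$\sigma(a)=\min\{|a|,\tfrac12\},\qquad b(x,a)=\sum_{k=1}^K\big(r-\max\{|x-\xi_k|,|a-a_k|\}\big)_+.$$
The *lock* $x$ and the *clock* $\theta$ start at $0$ and obey
$$\dot x=\sigma(u)+b(x,u),\qquad \dot\theta=\sigma(u).$$
The *lead* is $z=x-\theta$.

The terms of $b$ are positive on disjoint sets, so $0\le b\le r$ and $b$ is $1$-Lipschitz in each variable. Moreover, $b$ vanishes for $a\le1/2$, and $\sigma$ is constant for $a\ge1/2$. Both vector fields are therefore admissible. The lead is nondecreasing, and $0\le z\le r$.

**Proposition 2.**

*i) For every key there is an input $u^*$ with values in $[1/2,1]$ such that $\theta(t)=t/2$, and $z(t)\ge2\beta$ for $t\ge1/2$.*

*ii) For every fixed $u\in\mathcal B$, a uniformly random key gives $z(1)>\beta$ with probability at most $K^{-K/32}$.*

*Proof.* For i), apply $a_k$ while $x$ is in the $k$-th state cell, and apply $1$ otherwise. Then $1/2\le\dot x\le1$, so all cells are crossed by time $1/2$. In the $k$-th cell, the lead grows by $\int (r-|x-\xi_k|)\,\dot x^{-1}\,dx\ge r^2$. The total is at least $Kr^2=2\beta$.

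For ii), note that $\theta$ does not depend on the key. Let $8rY_k$ be the measure of
$$\{t\in I:\ |\theta(t)-\xi_k|\le2r,\ |u(t)-a_k|<r\}.$$
The variable $Y_k$ depends only on $a_k$, so $Y_1,\dots,Y_K$ are independent. The clock is nondecreasing, and has speed $1/2$ whenever $u>1/2$. Hence the times at which $|\theta-\xi_k|\le2r$ and $u>1/2$ have measure at most $8r$. The $4K$ open input cells are disjoint, so $0\le Y_k\le1$ and $\mathbb EY_k\le1/(4K)$.

Since $|x-\theta|\le r$, the $k$-th term of $b(x(t),u(t))$ vanishes outside the set defining $Y_k$. Thus $z(1)\le8r^2\sum_kY_k$, and $z(1)>\beta$ forces $\sum_kY_k>K/16$. By convexity, $\mathbb EK^{Y_k}\le1+(K-1)\mathbb EY_k\le e^{1/4}$. Markov's inequality bounds the probability by $e^{K/4}K^{-K/16}$. This is at most $K^{-K/32}$, because $\log K\ge8$. ∎

The second tool is a finite set of inputs which reproduces, approximately, every response of every system in $\Sigma_\infty$. The classical chattering argument [14] uses Carathéodory's theorem, and needs up to $d+1$ input values in each short time slot. To remove the dependence on $d$, we keep some linear statistics of the input exact and balance the remaining error. The idea of treating a low-dimensional part exactly and only the residual approximately appears in [15], [16]. The rounding below is in the style of [17].

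**Proposition 3.** *Let $p$ be a probability vector on a finite set $\Omega$, and let $(r_\omega)_{\omega\in\Omega}$ be vectors of norm at most $R$ in a Hilbert space. Let $\mathcal P$ be a family of at most $m$ subsets of $\Omega$, some of which partition $\Omega$. There is a probability vector $q$, with at most $4(m+1)$ nonzero entries, such that $q(P)=p(P)$ for all $P\in\mathcal P$ and*
$$\Big\|\sum_\omega(q_\omega-p_\omega)r_\omega\Big\|\le\frac{2R}{\sqrt{m+1}}.$$

*Proof.* Start from $q=p$, and let $E=\sum_\omega(q_\omega-p_\omega)r_\omega$ be the current error. Suppose that $q$ has $k>4(m+1)$ nonzero entries. The set $S=\{\omega:0<q_\omega\le2/k\}$ has $l>k/2$ elements.

For $\zeta\in\mathbb R^S$, write $\Gamma\zeta=\sum_\omega\zeta_\omega r_\omega$. Let $\Pi$ be the orthogonal projection of $\mathbb R^S$ onto the vectors $\zeta$ which sum to zero on each $P\cap S$ and satisfy $\Gamma\zeta\perp E$. Its rank is at least $l-m-1\ge l/2$. Denote its columns by $\Pi_\omega$. A projection does not increase the Hilbert–Schmidt norm, and its trace is its rank, so
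$$\sum_{\omega\in S}\|\Gamma\Pi_\omega\|^2\le lR^2,\qquad \sum_{\omega\in S}\Pi_{\omega\omega}^2\ge\frac{(\operatorname{tr}\Pi)^2}{l}\ge\frac l4.$$
Hence some $\omega$ has $\Pi_{\omega\omega}>0$ and $\|\Gamma\Pi_\omega\|\le2R\,\Pi_{\omega\omega}$. The vector $\zeta=-q_\omega\Pi_\omega/\Pi_{\omega\omega}$ satisfies $\zeta_\omega=-q_\omega$ and $\|\Gamma\zeta\|\le4R/k$.

Replace $q$ by $q+t\zeta$, for the largest $t\le1$ which keeps all entries nonnegative. The support shrinks, and all masses $q(P)$ are preserved. By orthogonality, $\|E\|^2$ grows by at most $16R^2/k^2$. Repeating this step and summing over $k>4(m+1)$ gives $\|E\|^2\le4R^2/(m+1)$. ∎

**Definition 4.** Let $n=2^J$ with $J\ge1$, and let $A_n=\{i/n:i\in\mathbb Z,\ |i|\le n\}$. The *slots* are the intervals $I_i=[i/n,(i+1)/n)$ for $0\le i<n$. Consider step signals with values in $A_n$ whose switching times are multiples of $n^{-2}$. Let $\mathcal S_n$ consist of those with at most $116n$ pieces, and let $\mathcal W_n$ consist of those with at most three pieces in each slot.

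**Proposition 4.** *For every $H\in\Sigma_\infty$ and $u\in\mathcal B$, there is $v\in\mathcal S_n$ with*
$$\|H(u)-H(v)\|\le CL/n,$$
*where $C$ is absolute. If $H\in\Sigma_2$, the same holds with $\mathcal W_n$ in place of $\mathcal S_n$.*

*Proof.* By Proposition 1 ii), we may assume that $u$ takes values in $A_n$. Let $x$ be its state trajectory and put $g(t,a)=f(x(t),a)$. Then $|g(t,a)-g(t',a')|\le3|t-t'|+|a-a'|$. For another input $v$ with trajectory $x'$, let
$$D(t)=\int_0^t\big(g(s,u(s))-g(s,v(s))\big)\,ds.$$
We have $|x(t)-x'(t)|\le|D(t)|+\int_0^t|x-x'|$, so Grönwall's inequality gives $\|x-x'\|\le(1+e)\|D\|$. Also, rounding $O(n)$ switching times down to multiples of $n^{-2}$ changes $v$ by $O(1/n)$ in $\mathcal L_1$, and fixes the slot boundaries. It therefore suffices to achieve $\|D\|\le C/n$ with unrestricted switching times.

Let $\Omega=\{0,\dots,n-1\}\times A_n$. For $\omega=(i,a)$, let $p_\omega$ be the time that $u$ spends at the value $a$ during $I_i$, and put
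$$g_\omega=g(i/n,a),\qquad \Phi_\omega=g_\omega\mathbf 1_{[(i+1)/n,\,1)}\in\mathcal L_2(I;\mathbb R^d).$$
Suppose a probability vector $q$ gives each slot the mass $1/n$. Let $v$ run through the values $a$ during $I_i$, holding each for time $q_{(i,a)}$. Freezing the first argument of $g$ in the completed slots changes $D(t)$ by at most $6/n$, and the current slot contributes at most $2/n$. Hence
$$\|D\|\le\frac8n+\Big\|\sum_\omega(p_\omega-q_\omega)\Phi_\omega\Big\|.\tag{1}$$
If $d=2$, Carathéodory's theorem gives, in each slot, weights on at most three values with the same mass and the same weighted sum of the $g_\omega$. The sum in (1) then vanishes, which proves the second claim.

For general $d$, consider a level $j\in\{1,\dots,J\}$ and the dyadic interval of length $2^{-j}$ containing $I_i$. If it is the left half of its parent, let $R_j(i)$ be the right half. Otherwise let $R_j(i)$ be empty. Then $[(i+1)/n,1)$ is the disjoint union of the $R_j(i)$. Put
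$$w_j=2^{-\min\{j,J-j\}/2},\qquad \rho_j=\sqrt{w_j2^j/n}\le1,$$
and note that $\sum_jw_j<7$.

Cut the time axis at the multiples of $2^{-j}$ and of $\rho_j$. Cut $[-1,1]$ into at most $3/\rho_j$ intervals of length at most $\rho_j$. Grouping the points $(i/n,a)$ accordingly partitions $\Omega$ into level-$j$ cells. Their number is at most
$$\frac{3\cdot2^j}{\rho_j}+\frac3{\rho_j^2}\le3n\,2^{-(J-j)/4}+3n\,2^{-j/2},$$
where we used $w_j\ge2^{-(J-j)/2}$ in the first term and $w_j\ge2^{-j/2}$ in the second. Summing over $j$ gives fewer than $27n$ cells. Let $\mathcal P$ consist of these cells and the $n$ slots, and take $m=28n$.

Fix a representative of each cell, and let $\pi_j(\omega)$ be that of the level-$j$ cell containing $\omega=(i,a)$. Define
$$r_\omega=\Phi_\omega-\sum_{j=1}^Jg_{\pi_j(\omega)}\mathbf 1_{R_j(i)}.$$
Then $\|r_\omega\|^2\le\sum_j2^{-j}(4\rho_j)^2\le112/n$. Take $q$ from Proposition 3. It has at most $116n$ nonzero entries. The $j$-th subtracted term is the same for all $\omega$ in a level-$j$ cell, and $p,q$ give that cell equal mass. Thus $\Phi_\omega$ may be replaced by $r_\omega$ in (1), and the norm of the sum is at most $2\sqrt{112/n}/\sqrt{28n}=4/n$. ∎

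## IV. Sample Complexity Bounds

We begin with the lower bounds. As in [6], we look for a system which answers all of the algorithm's experiments as a fixed reference system does. Here that system must have only one or two states.

**Theorem 1.** *Let $\mathcal N$ be any of the three complexities of $\Sigma_d$, where $1\le d\le\infty$, and let $\alpha$ be its exponent in Table I. For $\Lambda\ge C$,*
$$\log\mathcal N\ge c\,\Lambda^\alpha\log\Lambda.$$
*The same holds for $\mathcal N_{\rm op}(\Sigma_1^+,\varepsilon)$ with $\alpha=2/3$. These bounds also apply to randomized algorithms which succeed with probability at least $2/3$ on each system.*

*Proof.* For each key, define operators $H^{(1)}$ and $H^{(2)}$ by the outputs
$$y^{(1)}=-(x-\tfrac12-\beta)_+,\qquad y^{(2)}=-\tfrac12(x-\theta-\beta)_+.$$
Then $H^{(1)}\in\Sigma_1$. Using the state $(x,\theta)/\sqrt2$ and Proposition 1 iv), we get $H^{(2)}\in\Sigma_2$. Since $\theta\le1/2$, both outputs vanish identically whenever $z(1)\le\beta$.

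The input $u^*$ of Proposition 2 lies in $\mathcal U$. It gives $y^{(1)}\le-\beta/2$ on $[1-\beta,1]$, and $y^{(2)}\le-\beta/2$ on $[1/2,1]$. Therefore
$$\nu(H^{(1)})\ge\frac{\beta^2}4,\qquad\|H^{(1)}\|\ge\frac{\beta^{3/2}}2,\qquad\|H^{(2)}\|\ge\nu(H^{(2)})\ge\frac\beta8.$$
Use $H^{(1)}$ if $d=1$ and $H^{(2)}$ otherwise. In each case, the relevant quantity is at least $\beta^{1/\alpha}/8$. Choose the largest $K$ for which this exceeds $2\varepsilon$. As $\beta=1/(512K)$, we have $K\ge c\Lambda^\alpha$, and $K\ge3000$ for large $\Lambda$. No answer is then correct for both the zero operator and a lock.

Run an $N$-sample algorithm, with the same random seed, on the zero operator and on a lock with an independent uniform key. Apply Proposition 2 ii) to the $N$ inputs of the first run. It shows that the two runs differ with probability at most $NK^{-K/32}$. If they agree, at most one succeeds. Hence $4/3\le1+NK^{-K/32}$, that is, $N\ge K^{K/32}/3$.

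For $\Sigma_1^+$, let $h_0(x)=\min\{x_+,1/8\}$. Use the clock with output $h_0(\theta)$ as the reference, and give the lock the $1$-Lipschitz output $h_0(x)+y^{(1)}$. The lock and the clock agree until they reach $1/8$, and neither decreases, so $h_0(x)=h_0(\theta)$. The difference of the two operators is thus $H^{(1)}$. For $u\equiv1$, both outputs equal $1/8$ on $[1/4,1]$, so both gains are at least $\sqrt3/16>1/10$. The preceding argument applies unchanged. ∎

**Remark 3.** The shortage of *output* passivity is the least $s\ge0$ with $\langle u,y\rangle\ge-s\|y\|^2$ on $\mathcal U$. It is $0$ for the zero operator. It is at least $8K$ for $H^{(1)}$, since $u^*\ge1/2$ and $-r\le y^{(1)}\le0$. As $K$ is arbitrary, no fixed finite number of samples estimates it, even on $\Sigma_1$.

The input $u^*$ switches rapidly, so one may hope that low order helps on the finite-dimensional input sets of [6]. Under mild assumptions, two states already attain the rate proved there for all Lipschitz operators.

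**Proposition 5.** *Let $F$ be an $m$-dimensional space of real-analytic signals on $I$. Let $\mathcal V\subset F\cap\mathcal B$ be compact, with $0\notin\mathcal V$, and suppose its interior in $F$ contains a strictly positive signal. If both the experiments and the definition of the gain are restricted to $\mathcal V$, then $\mathcal N_{\mathcal L_2}(\Sigma_2,\varepsilon)\ge c\Lambda^m$ for $\Lambda\ge C$. Here $c,C$ depend on $\mathcal V$.*

*Proof.* Choose $\rho>0$ and a ball $\mathcal D\subset\mathcal V$ of $F$ such that $v\ge3\rho$ for all $v\in\mathcal D$. Extend each $v\in\mathcal D$ by its endpoint values outside $I$. For $0<\delta\le\rho/4$, consider
$$\dot\theta=\min\{|u|,\rho\},\qquad\dot z=\big(\rho-|u-v(\theta/\rho)|\big)_+,$$
$$y=\tfrac{\kappa^2}2\min\{(\delta-\theta+z)_+,\ (\theta-\rho/2)_+\}.$$
The signals in $\mathcal V$ have a common Lipschitz constant. So, for a small $\kappa$ depending only on $\mathcal V$, this system lies in $\Sigma_2$, with state $(\kappa\theta,\kappa^2z)$. The input $u=v$ gives $\theta=z=\rho t$, and hence the gain is at least $\kappa^2\delta/4$.

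Suppose $u\in\mathcal V$ gives $y(t_1)\ne0$. Then $\theta(t_1)>\rho/2$, so $t_1>1/2$, and $\theta(t_1)-z(t_1)<\delta$. The function $\theta-z$ is nondecreasing, and grows at rate $\rho$ while $\rho\le|u|\le2\rho$. For small $\delta$, the common Lipschitz bound therefore prevents $|u|$ from taking the value $3\rho/2$ on $[0,t_1]$. Nor can $|u|$ stay below this value, since then $z(t_1)=0$.

Thus $\theta=\rho t$ on $[0,t_1]$, and $\int_0^{1/2}\min\{|u-v|,\rho\}<\delta$. Since $|u-v|\le2$, we get $\int_0^{1/2}|u-v|<2\delta/\rho$. By analyticity, this integral defines a norm on $F$, so $\|u-v\|\le C\delta$.

Take $\delta=8\varepsilon/\kappa^2$. A correct algorithm must distinguish each of these systems from the zero operator. Its experiments on the zero operator therefore form a $C\delta$-cover of $\mathcal D$, and comparing volumes proves the claim. ∎

We return to $\mathcal B$ and $\mathcal U$, and match the second row of Table I.

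**Theorem 2.** *For $1\le d\le\infty$ and $\Lambda\ge2$, we have $\log\mathcal N_{\rm op}(\Sigma_d,\varepsilon)\le C\Lambda\log\Lambda$. The experiments can be fixed in advance, independently of $d$.*

*Proof.* Sample all of $\mathcal S_n$, which has at most $((2n+1)(n^2+1))^{116n}$ elements. Return any $H_1\in\Sigma_d$ consistent with the data. The operator $(H-H_1)/2$ lies in $\Sigma_\infty$ and vanishes on $\mathcal S_n$. By Proposition 4, $\|H(u)-H_1(u)\|\le C/n$ for all $u\in\mathcal B$. Hence $\|H-H_1\|\le C/(\mu n)$, and it suffices to take $n$ of order $\Lambda/\mu$. ∎

## V. First-Order Systems

The first-order lock reveals itself only just before the experiment ends. We now show that this is unavoidable. Every state of a first-order system that is reached with quantized inputs can also be reached by a slowly switching input, after a short delay. Throughout this section, $K\ge4$ is a power of two, $\delta=1/K$ and $n=K^2$.

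**Proposition 6.** *Let $d=1$ and $0\le k\le K-2$. Suppose that an input with values in $A_n$ steers the state from $0$ to $\xi$ in time $k\delta$. Then there are $\lambda\in[0,1]$ and $a_1,\dots,a_{k+2}\in A_n$ such that holding $\lambda a_1,\dots,\lambda a_{k+2}$ in turn, each for time $\delta$, steers $0$ to $\xi$.*

*Proof.* By reflecting the state, we may assume that $\xi\ge0$. The function $\bar f(x)=\max_{a\in A_n}f(x,a)$ is $1$-Lipschitz, and $\bar f(0)\ge0$. The solution of $\dot X=\bar f(X)$, $X(0)=0$, is therefore nondecreasing. By the comparison principle for scalar equations, $\xi\le X(k\delta)$.

Choose the $a_i$ greedily. Suppose an interval starts at a state $x_0$ with $s=\bar f(x_0)\ge0$, and hold a value $a$ with $f(x_0,a)=s$. Then $|\ddot x|\le|\dot x|$ almost everywhere. After time $t\le\delta$ we therefore have $se^{-t}\le\dot x\le se^t$, and
$$0\le\dot x\le\bar f(x)\le s+|x-x_0|\le se^t.$$
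Thus $\bar f(x)$ stays nonnegative, and $\dot x\ge e^{-2\delta}\bar f(x)$ throughout. A second comparison gives $x(t)\ge X(e^{-2\delta}t)$ along the whole trajectory. Since $e^{-2\delta}(k+2)\ge(1-2/K)(k+2)\ge k$, the final state is at least $\xi$.

Now multiply this input by $\lambda$. The final state is continuous in $\lambda$ and equals $0$ for $\lambda=0$, so it equals $\xi$ for some $\lambda\in[0,1]$. ∎

We use these inputs to reach states, and short lists of continuations to tell states apart, as in Angluin's method for automata [18]. Approximate matches are resolved by minimum-distance selection [19].

**Theorem 3.** *There is an algorithm with at most $\exp(CK\log K)$ samples which, for every $H\in\Sigma_1$, returns $H_1\in\Sigma_1$ such that, for all $u\in\mathcal B$,*
$$\|H(u)-H_1(u)\|\le CLK^{-3/2},\qquad\|H(u)-H_1(u)\|_1\le CLK^{-2}.\tag{2}$$

*Proof.* A *letter* is the restriction of a signal in $\mathcal W_n$ to $[0,\delta)$, and a *word* is a concatenation of letters. Thus $\mathcal W_n$ is the set of words of length $K$. A letter spans $K$ slots, so there are at most $((2n+1)^3(n+1)^2)^K\le\exp(CK\log K)$ letters.

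For $0\le k\le K-2$, let $X_k$ be the set of states reached from $0$ by words of length $k$. Put $\rho=3^{-K}K^{-2}$. Let $P_k$ be the set of all inputs of duration $(k+2)\delta$ of the form in Proposition 6, with $\lambda$ a multiple of $\rho$. This set does not depend on $H$. Its size is at most
$$M=(2n+1)^K(1+1/\rho)\le\exp(CK\log K).$$
By Propositions 6 and 1 ii), every $\xi\in X_k$ is within $e\rho$ of the state reached by some $p\in P_k$.

A *$k$-table* assigns to each word of length $K-2-k$ a bounded function on $[0,(K-2-k)\delta)$. The distance between two $k$-tables is the largest uniform distance between corresponding entries. Let $T_k(\xi)$ be the table of true outputs from the initial state $\xi$. By Proposition 1 ii), $T_k$ is $e$-Lipschitz.

We construct, for decreasing $k$, lists $\mathcal M_k$ of at most $M$ tables with the following property: for every $\xi\in X_k$, some member of $\mathcal M_k$ is within $\eta_k$ of $T_k(\xi)$, where
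$$\eta_{K-2}=0,\qquad\eta_k=3\eta_{k+1}+2e^2\rho.$$
For $k=K-2$ there is only the empty table.

Given $\mathcal M_{k+1}$, choose for each pair of its members, equal or not, a word at which their distance is attained. Call the resulting set $E$. It has at most $M^2$ words. For every $p\in P_k$, letter $\ell$ and $w\in E$, sample the concatenation $p\ell w$, whose duration is exactly $1$. Let $T^{p,\ell}\in\mathcal M_{k+1}$ minimize the largest uniform discrepancy, over $w\in E$, with the outputs observed during $w$. Define a $k$-table $T^p$ as follows. Its entry at any word $\ell w$ is the output observed during $\ell$ after $p$, followed by $T^{p,\ell}(w)$. Put $\mathcal M_k=\{T^p:p\in P_k\}$.

To verify the property, take $\xi\in X_k$, and take $p\in P_k$ reaching a state within $e\rho$ of $\xi$. All outputs observed after $p$ are within $e^2\rho$ of the corresponding outputs from $\xi$. Fix a letter $\ell$, and let $\zeta\in X_{k+1}$ be the state to which it steers $\xi$. Some $T^*\in\mathcal M_{k+1}$ is within $\eta_{k+1}$ of $T_{k+1}(\zeta)$. Its discrepancy is at most $\eta_{k+1}+e^2\rho$, and hence so is that of $T^{p,\ell}$. The distance between $T^*$ and $T^{p,\ell}$ is attained on $E$, so it is at most $2\eta_{k+1}+2e^2\rho$. Therefore $T^{p,\ell}$ is within $\eta_k$ of $T_{k+1}(\zeta)$. As this holds for every $\ell$, the table $T^p$ is within $\eta_k$ of $T_k(\xi)$.

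The number of samples is at most $KM^3$ times the number of letters, as required. For $k=0$ and $\xi=0$, we may take $p$ to be the zero input. We thus know a specific table whose distance from $T_0(0)$ is at most
$$\eta_0=e^2\rho\,(3^{K-2}-1)\le K^{-2}.$$
Return any $H_1\in\Sigma_1$ whose own table is within $K^{-2}$ of it. One exists, namely $H$.

Let $G=H-H_1$ and $v\in\mathcal W_n$. By causality, $|G(v)|\le2K^{-2}$ on $[0,1-2/K)$. By Proposition 1 i), $G(v)$ is $6$-Lipschitz in time, so $|G(v)|\le13/K$ on the remaining interval, which has length $2/K$. This proves (2) for inputs in $\mathcal W_n$. Finally, $G/2\in\Sigma_2$. By Proposition 4, each $u\in\mathcal B$ has some $v\in\mathcal W_n$ with
$$\|G(u)-G(v)\|_1\le\|G(u)-G(v)\|\le CK^{-2},$$
which gives (2) in general. ∎

The two rates in (2) account for the two exponents in the first row of Table I. We can now state the main result.

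**Theorem 4.** *In the setting of Definitions 1 and 2, there are $c,C>0$, depending only on $\mu$, such that the following hold whenever $\Lambda=L/\varepsilon\ge C$.*

*i) For every $1\le d\le\infty$, each of the complexities $\mathcal N=\mathcal N_{\rm pas},\mathcal N_{\mathcal L_2},\mathcal N_{\rm op}$ satisfies*
$$c\,\Lambda^\alpha\log\Lambda\le\log\mathcal N(\Sigma_d,\varepsilon)\le C\Lambda^\alpha\log\Lambda,$$
*with $\alpha$ as in Table I.*

*ii) For first-order systems of gain at least $L/10$,*
$$\log\mathcal N_{\mathcal L_2}(\Sigma_1^+,\varepsilon)\le C\Lambda^{1/2}\log\Lambda,\qquad\log\mathcal N_{\rm op}(\Sigma_1^+,\varepsilon)\ge c\,\Lambda^{2/3}\log\Lambda.$$

*Proof.* The lower bounds are Theorem 1. The upper bounds for $d\ge2$ follow from Theorem 2 and Remark 2.

For $d=1$, apply Theorem 3. The first bound in (2) gives $\|H-H_1\|\le CK^{-3/2}$. Taking $K$ of order $\Lambda^{2/3}$ settles approximation and the gain.

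Inputs are bounded by $1$ and outputs by $2$. The second bound in (2) therefore shows that $\langle u,H(u)\rangle$ and $\|H(u)\|^2$ change by at most $CK^{-2}$ when $H$ is replaced by $H_1$. Dividing by $\|u\|^2\ge\mu^2$ and taking suprema,
$$|\nu(H)-\nu(H_1)|\le CK^{-2},\qquad\big|\|H\|^2-\|H_1\|^2\big|\le CK^{-2}.$$
If $\|H\|\ge1/10$, the latter inequality implies $\big|\|H\|-\|H_1\|\big|\le CK^{-2}$. Taking $K$ of order $\Lambda^{1/2}$, and adding $\varepsilon/2$ to the estimates, proves the two remaining bounds. ∎

**Remark 4.** Part i) implies $\mathcal N_{\rm op}(\Sigma_\infty,C\varepsilon)\le\mathcal N_{\mathcal L_2}(\Sigma_2,\varepsilon)$ for small $\varepsilon$. So the number of samples needed to estimate the gain of second-order systems suffices to approximate systems of any order, at a constant multiple of the tolerance. Part ii) shows that on $\Sigma_1^+$, even the weak inequality $\mathcal N_{\rm op}(\Sigma_1^+,A\varepsilon)\le\mathcal N_{\mathcal L_2}(\Sigma_1^+,\varepsilon)^A$ fails as $\varepsilon\to0$, for every constant $A\ge1$.

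## VI. Conclusions and Outlook

We determined how far the sample complexity bounds of [6] improve when the plant is a Lipschitz state-space system, sampled without noise on a fixed interval. For amplitude-bounded inputs, the complexity becomes finite, but remains exponential in a power of $1/\varepsilon$. A bound on the order lowers that power only if the bound is one. In that case, input passivity is superpolynomially cheaper to infer than a model, and so is a gain known to be at least $L/10$.

Several questions remain. Our bounds match only up to a constant factor in the exponent, and we have no matching lower bound for the gain on $\Sigma_1^+$. The locks are neither smooth nor asymptotically stable, and assuming either property may change the exponents. The first-order algorithm is adaptive, and its analysis amplifies errors exponentially. We do not know whether its rates can be achieved with fixed experiments or with noisy outputs.
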